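\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ENK}{E_{\mathit{NK}}}
\newcommand{\EDNK}{E_{\mathit{DNK}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Par}{\mathbin{\|}}
\newcommand{\LM}{\mathbin{\llfloor}}
\newcommand{\Seq}{\mathbin{;}}
\newcommand{\rcfg}{\mathbf{rcfg}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dL}{\delta_{\mathcal{L}}}

\begin{document}

\title{Guarded DyNetKAT: A Short Proof of\\ Soundness and Ground-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the DyNetKAT axioms of Caltais, Hojjat, Mousavi and Tun\c{c} are sound and ground-complete for bisimilarity. As in the original theorem, packet fields have finite domains and recursion is guarded. We make explicit two conventions that the theorem needs: defining equations may be unfolded, and the axioms and the semantics compare messages in the same way. The proof shows that two policies are provably equal exactly when their first steps agree up to provable equality. It uses no congruence theorem for bisimilarity, no bisimulations for individual axioms, and no completeness theorem for NetKAT, Kleene algebra or finite processes. The only imported result is the soundness of the NetKAT axioms.
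\end{abstract}

\section{Introduction}\label{sec:intro}

The flow tables of a software defined network change while the network is running. DyNetKAT~\cite{dynetkat} describes such changes by placing a process algebra, with communication and recursion, over the packet-processing language NetKAT~\cite{netkat}. Its main theorem says that, for finite packet domains and guarded recursion, an axiom system $\EDNK$ proves exactly the bisimilarities between policies.

The proof in the extended version of~\cite{dynetkat} follows the classical plan~\cite{baeten}. Bisimilarity is shown to be a congruence by means of a rule format for processes with data~\cite{formats}. The axioms are then validated one at a time, mostly in a long appendix, and the Approximation Induction Principle (AIP) is treated separately. Completeness goes through normal forms, which are obtained from the completeness theorem of NetKAT.

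General theory offers a similar route. Aceto, Bloom and Vaandrager~\cite{abv} derive completeness from head normal forms and AIP for languages in the GSOS format, and Gebler, Goriac and Mousavi~\cite{currying} accommodate data by moving it into transition labels. Van Glabbeek~\cite{unique} obtains complete systems from unique solutions of guarded equations, a rule that $\EDNK$ does not list. These works generate their own axioms. To apply their method to $\EDNK$, one still has to validate its axioms, rely on a congruence theorem, and normalise the NetKAT layer.

We reason about provable equality instead. This relation is by definition a congruence that satisfies the axioms and is closed under AIP. All three properties may therefore be used on the successors of a policy \emph{during} the soundness proof, and only the first step remains to be examined.

The ingredients have precedents. Proving soundness by showing that provable equality is a bisimulation is a technique from coalgebra; see~\cite{kleenecoalg} and~\cite[Lemma~5.1]{schmid}. We carry it through the infinitary rule AIP, adapting the finite-branching argument of~\cite{hm,aip}. Head normal forms, and their combination with AIP to obtain completeness, are classical~\cite{baeten,abv}. Complete tests and assignments come from~\cite{netkat}, and a related normal form for mutable Boolean variables appears in~\cite{katb}. Our contribution is the resulting simplification of the proof.

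\subsection{Running Example}

\begin{example}\label{eg:controllers}
Let $c$ be the action $\mathit{up}!\one$, which sends the flow table $\one$ on channel $\mathit{up}$. Consider a controller that repeats this update forever, and another that also starts a replica of itself after each update:
\[
X \triangleq c\Seq X, \qquad\qquad Y \triangleq c\Seq(Y\Par Y).
\]
Every policy reachable from $X$ or $Y$ can perform $c$ and nothing else, so the controllers are bisimilar. Comparing their summands leads from $(X,Y)$ to the larger pair $(X,Y\Par Y)$. Thus a structural induction on normal forms, as described in~\cite{dynetkat}, does not by itself cover recursion. Our induction is on the depth of a projection.
\end{example}

\subsection{Our Contributions}

For the whole language, including its auxiliary operators, and under the conventions of Section~\ref{sec:decisions}:
\begin{itemize}
\item we derive the NetKAT normal form directly from the axioms, without NetKAT completeness (Lemma~\ref{lem:netkat});
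\item we replace the congruence theorem, the bisimilarity proofs for the axioms and the soundness theorem for AIP by a single lemma about first steps (Lemma~\ref{lem:key}); and
\item we conclude soundness and ground-completeness, with guarded recursion included (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Structure of Paper}

Section~\ref{sec:language} fixes the language and its semantics. Section~\ref{sec:results} states the axioms and proves the theorem. Section~\ref{sec:conclusions} reviews where the assumptions were used.

\section{Language Design}\label{sec:language}

This section recalls the definitions of~\cite{netkat,dynetkat} and summarises the operational semantics in one table.

\subsection{Brief Overview of NetKAT}

Fix finitely many fields $f$, each with a finite nonempty set of values. A \emph{packet} $\sigma$ assigns a value to every field. Predicates $b$ and $\mathbf{dup}$-free NetKAT policies $y,z$ are given by
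\[
b ::= \zero \mid \one \mid f=v \mid b+b \mid b\cdot b \mid \neg b,
\qquad
z ::= b \mid f\leftarrow v \mid z+z \mid z\cdot z \mid z^*.
\]
Such a policy acts only on the current packet, so it denotes a binary relation $\sem{z}$ on packets. A predicate denotes the identity on the packets that satisfy it, and $f\leftarrow v$ relates $\sigma$ to $\sigma[f:=v]$. The operators $+$, $\cdot$ and $^*$ denote union, composition and reflexive transitive closure. We write $z(S)$ for the image of a set $S$ of packets under $\sem{z}$.

The NetKAT axiom system $\ENK$ makes policies an idempotent semiring and predicates a Boolean algebra. Write $y\le z$ for $y+z\equiv z$. Of its remaining axioms, our derivations use the star laws
\[
\one+z\cdot z^*\equiv z^* \quad (S1),
\qquad\qquad
y+y'\cdot z\le y' \;\Rightarrow\; y\cdot z^*\le y' \quad (S2),
\]
and the packet laws
\[
\begin{array}{ll@{\qquad}ll}
(f\leftarrow v)\cdot(g\leftarrow w)\equiv(g\leftarrow w)\cdot(f\leftarrow v)\ \text{ if } f\ne g & (P1) &
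(f\leftarrow v)\cdot(f\leftarrow w)\equiv(f\leftarrow w) & (P2)\\
(f\leftarrow v)\cdot(f=v)\equiv(f\leftarrow v) & (P3) &
(f=v)\cdot(f\leftarrow v)\equiv(f=v) & (P4)\\
(f=v)\cdot(f=w)\equiv\zero\ \text{ if } v\ne w & (P5) &
\sum_v (f=v)\equiv\one & (P6).
\end{array}
\]
The one result we import is the soundness of $\ENK$~\cite{netkat}: if $\ENK\vdash y\equiv z$, then $\sem{y}=\sem{z}$.

The \emph{complete test} and the \emph{complete assignment} of a packet $\sigma$ are
\[
\alpha_\sigma=\prod_f\,(f=\sigma(f)),\qquad\qquad
\beta_\sigma=\prod_f\,(f\leftarrow\sigma(f)),
\]
with the fields in a fixed order. Note that $\sem{\alpha_\sigma\cdot\beta_\tau}=\{(\sigma,\tau)\}$.

\subsection{Design Decisions}\label{sec:decisions}

Finite domains and guarded recursion are assumptions of~\cite{dynetkat}. Three further points have to be fixed for the theorem to have a precise meaning.
\begin{itemize}
\item \emph{Unfolding.} A definition $X\triangleq p$ may be used as the equation $X\equiv p$. The axiom table of~\cite{dynetkat} does not display this equation, but completeness for recursive policies fails without it (Remark~\ref{rem:rec}).

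\item \emph{Messages.} A policy $z$ that is communicated on a channel can be taken literally, in which case it is never rewritten. Alternatively, it can be identified with all policies of the same denotation, in terms, labels and side conditions alike. By Lemma~\ref{lem:netkat} and the soundness of $\ENK$, this identification is the same as rewriting messages with $\ENK$. Our proof applies unchanged to both readings. They cannot be mixed, since that would equate $x!(\one+\one)\Seq\bot$ with $x!\one\Seq\bot$ while distinguishing their labels.

\item \emph{Failed communication.} Axiom $(A15)$ carries the side condition ``otherwise''. We use the explicit list of its instances given in the appendix of~\cite{dynetkat}.
\end{itemize}

\subsection{DyNetKAT Syntax}

Let $x$ range over channels, $n$ over $\mathbb{N}$, and $\mathcal{L}$ over sets of receives $x?z$ and sends $x!z$. Control actions $c$, prefixes $e$ and DyNetKAT policies $p,q,r$ are given by
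\[
\begin{array}{rcl}
c &::=& x?z \;\mid\; x!z \;\mid\; \rcfg_{x,z}
\qquad\qquad e \;::=\; z \;\mid\; c\\[.5ex]
p &::=& \bot \;\mid\; e\Seq p \;\mid\; p\oplus p \;\mid\; p\Par p \;\mid\; p\LM p \;\mid\; (p\mid p) \;\mid\; \dL(p) \;\mid\; \pi_n(p) \;\mid\; X.
\end{array}
\]
Every variable $X$ has one defining equation $X\triangleq p$.

\begin{defn}[Guardedness]\label{def:guard}
A variable \emph{depends} on the body of its definition. The policies $\bot$ and $e\Seq p$ depend on nothing, and every other policy depends on its operands. The definitions are \emph{guarded} if there is no infinite chain of dependencies.
\end{defn}

We assume guardedness throughout, so we may use \emph{induction on dependency}. The condition holds if all variables in the bodies occur under prefixes, as required in~\cite{dynetkat}, because a chain then meets at most one variable. It also admits abbreviations such as $Z\triangleq X\Par Y$ in Example~\ref{eg:controllers}.

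\subsection{DyNetKAT Semantics}

An \emph{action} $a$ is a control action or a pair of packets $(\sigma,\tau)$. We identify this pair with the prefix $\alpha_\sigma\cdot\beta_\tau$, so that every action is a prefix. A configuration $(p,H,H')$ consists of a policy and two lists of packets, the pending and the processed ones. Steps between configurations are generated by three kinds of rules.
\begin{itemize}
\item \emph{Prefixes.} We have $(z\Seq p,\sigma{::}H,H')\xrightarrow{(\sigma,\tau)}(p,H,\tau{::}H')$ for $(\sigma,\tau)\in\sem{z}$, and $(c\Seq p,H,H')\xrightarrow{c}(p,H,H')$.
\item \emph{Contexts.} An $a$-step from $p$ to $p'$ gives the following $a$-steps, with the same lists before and after: from $p\oplus q$, $q\oplus p$ and any $X\triangleq p$ to $p'$; from $p\Par q$ and $p\LM q$ to $p'\Par q$; from $q\Par p$ to $q\Par p'$; from $\pi_{n+1}(p)$ to $\pi_n(p')$; and, if $a\notin\mathcal{L}$, from $\dL(p)$ to $\dL(p')$.
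\item \emph{Synchronisation.} Suppose that $p$ and $q$ step to $p'$ and $q'$ with labels $x?z$ and $x!z$, in either order, leaving the lists $H,H'$ unchanged. Then $p\Par q$ and $p\mid q$ have an $\rcfg_{x,z}$-step to $p'\Par q'$ that leaves $H,H'$ unchanged.
\end{itemize}

\begin{defn}[Bisimilarity]
A symmetric relation $R$ on policies is a \emph{bisimulation} if, whenever $p\mathrel{R}q$, each step $(p,H,H')\xrightarrow{a}(p',K,K')$ is answered by a step $(q,H,H')\xrightarrow{a}(q',K,K')$ with $p'\mathrel{R}q'$. The largest bisimulation is denoted by $\sim$.
\end{defn}

Erasing the lists from the rules gives Figure~\ref{fig:steps}. It defines, by recursion on dependency, the set $T(p)$ of \emph{first steps} of $p$. Each first step consists of an action and a \emph{target} policy. In particular, $T(a\Seq p)=\{(a,p)\}$ for every action $a$.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.2}
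\begin{array}{rcl}
T(\bot)\;=\;T(\pi_0(p)) &=& \emptyset\\
T(z\Seq p) &=& \{(a,p) : a\in\sem{z}\}\\
T(c\Seq p) &=& \{(c,p)\}\\
T(X) &=& T(p)\quad\text{if } X\triangleq p\\
T(p\oplus q) &=& T(p)\cup T(q)\\
T(p\LM q) &=& \{(a,p'\Par q) : (a,p')\in T(p)\}\\
T(\pi_{n+1}(p)) &=& \{(a,\pi_n(p')) : (a,p')\in T(p)\}\\
T(\dL(p)) &=& \{(a,\dL(p')) : (a,p')\in T(p),\ a\notin\mathcal{L}\}\\
T(p\mid q) &=& \{(\rcfg_{x,z},p'\Par q') : (a,p')\in T(p),\ (a',q')\in T(q),\ \{a,a'\}=\{x?z,x!z\}\}\\
T(p\Par q) &=& T(p\LM q)\;\cup\;\{(a,p\Par q') : (a,q')\in T(q)\}\;\cup\;T(p\mid q)
\end{array}
\]
\caption{DyNetKAT: First Steps}\label{fig:steps}
\end{figure}

As in~\cite{currying}, the data can be removed from the definition of bisimulation.

\begin{proposition}[Erasing the Lists]\label{prop:lists}
A symmetric relation $R$ is a bisimulation if and only if, whenever $p\mathrel{R}q$ and $(a,p')\in T(p)$, there is $(a,q')\in T(q)$ with $p'\mathrel{R}q'$.
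\end{proposition}
\begin{IEEEproof}
Say that the action $(\sigma,\tau)$ \emph{takes} $(\sigma{::}H,H')$ to $(H,\tau{::}H')$, and that a control action takes each pair of lists to itself. Then
\[
(p,H,H')\xrightarrow{a}(p',K,K')
\quad\text{iff}\quad
(a,p')\in T(p)\text{ and $a$ takes $(H,H')$ to $(K,K')$}.
\]
This follows by induction on dependency: the prefix rules say exactly this, the context rules copy the label and the lists, and synchronisation involves only control actions. The condition on the lists does not mention $p$, and for every $a$ some lists satisfy it. The claim follows.
\end{IEEEproof}

\section{Semantic Results}\label{sec:results}

From here on, the semantics enters only through Figure~\ref{fig:steps} and Proposition~\ref{prop:lists}.

\subsection{The Axiom System for DyNetKAT Bisimilarity}

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\;\equiv\;}ll@{\qquad\quad}r@{\;\equiv\;}ll}
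\zero\Seq p & \bot & (A0) &
 (x?z\Seq p)\mid(x!z\Seq q) & \rcfg_{x,z}\Seq(p\Par q) & (A12)\\
(z+y)\Seq p & z\Seq p\oplus y\Seq p & (A1) &
 (p\oplus q)\mid r & (p\mid r)\oplus(q\mid r) & (A13)\\
p\oplus q & q\oplus p & (A2) &
 p\mid q & q\mid p & (A14)\\
(p\oplus q)\oplus r & p\oplus(q\oplus r) & (A3) &
 p\mid q & \bot\ \text{ (see caption)} & (A15)\\
p\oplus p & p & (A4) &
 \dL(\bot) & \bot & (\delta_\bot)\\
p\oplus\bot & p & (A5) &
 \dL(a\Seq p) & a\Seq\dL(p)\ \text{ if } a\notin\mathcal{L} & (\delta_;)\\
p\Par q & q\Par p & (A6) &
 \dL(a\Seq p) & \bot\ \text{ if } a\in\mathcal{L} & (\delta_;^\bot)\\
p\Par\bot & p & (A7) &
 \dL(p\oplus q) & \dL(p)\oplus\dL(q) & (\delta_\oplus)\\
p\Par q & (p\LM q)\oplus(q\LM p)\oplus(p\mid q) & (A8) &
 \pi_0(p) & \bot & (\Pi_0)\\
\bot\LM p & \bot & (A9) &
 \pi_n(\bot) & \bot & (\Pi_\bot)\\
(e\Seq p)\LM q & e\Seq(p\Par q) & (A10) &
 \pi_{n+1}(a\Seq p) & a\Seq\pi_n(p) & (\Pi_;)\\
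(p\oplus q)\LM r & (p\LM r)\oplus(q\LM r) & (A11) &
 \pi_n(p\oplus q) & \pi_n(p)\oplus\pi_n(q) & (\Pi_\oplus)
\end{array}
\]
\[
z\Seq p\equiv y\Seq p\ \text{ if } \ENK\vdash z\equiv y\quad(\mathit{NK})
\qquad\qquad
X\equiv p\ \text{ if } X\triangleq p\quad(\mathit{Rec})
\]
\caption{The equations of $\EDNK$. Axiom $(A15)$ applies when $p$ is $z\Seq p'$ or $\rcfg_{x,z}\Seq p'$. It also applies when $p=c\Seq p'$ and $q=c'\Seq q'$, where $c,c'$ are two receives, two sends, or a receive and a send that differ in channel or message.}
\label{fig:axioms}
\end{figure}

\begin{defn}[Provable Equality]\label{def:provable}
We write $\EDNK\vdash p\equiv q$, or just $p\equiv q$, for the least congruence on policies that contains all instances of the equations in Figure~\ref{fig:axioms} and is closed under the rule
\[
\text{if }\pi_n(p)\equiv\pi_n(q)\text{ for all }n\in\mathbb{N},\text{ then }p\equiv q. \tag{AIP}
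\]
\end{defn}

\begin{defn}[Matching]
Let $[p]$ be the $\equiv$-class of $p$, and put
\[
\partial(p)=\{(a,[p']) : (a,p')\in T(p)\}.
\]
Policies $p$ and $q$ \emph{match}, written $p\doteq q$, if $\partial(p)=\partial(q)$.
\end{defn}

\subsection{Soundness and Completeness}

We show that matching and provable equality coincide. The first two lemmas give one inclusion, and the next two give the other.

\begin{lem}[NetKAT Normal Forms]\label{lem:netkat}
Every $\mathbf{dup}$-free policy $z$ satisfies
$\ENK\vdash z\equiv\sum_{(\sigma,\tau)\in\sem{z}}\alpha_\sigma\cdot\beta_\tau$.
\end{lem}
\begin{IEEEproof}
For a set $S$ of packets let $\beta_S=\sum_{\sigma\in S}\beta_\sigma$, where the empty sum is $\zero$. We prove, by induction on $z$, that
\begin{equation}\label{eq:run}
\beta_S\cdot z\equiv\beta_{z(S)}\qquad\text{for all }S.
\end{equation}
The cases $\zero$, $\one$, $+$ and $\cdot$ follow from the semiring laws. In the first two cases below, distributivity lets us assume $S=\{\sigma\}$.
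\begin{itemize}
\item \emph{Assignments and tests.} Move the factor $f\leftarrow\sigma(f)$ to the end of $\beta_\sigma$ by $(P1)$. Then $(P2)$ gives $\beta_\sigma\cdot(f\leftarrow v)\equiv\beta_{\sigma[f:=v]}$, and $(P3)$ gives $\beta_\sigma\cdot(f=\sigma(f))\equiv\beta_\sigma$. The latter equation and $(P5)$ give $\beta_\sigma\cdot(f=v)\equiv\zero$ for $v\ne\sigma(f)$.

\item \emph{Negation.} If $\sigma$ satisfies $b$, then $\beta_\sigma\cdot\neg b\equiv\beta_\sigma\cdot b\cdot\neg b\equiv\zero$. Otherwise $\beta_\sigma\cdot b\equiv\zero$, so $\beta_\sigma\cdot\neg b\equiv\beta_\sigma\cdot(b+\neg b)\equiv\beta_\sigma$.

\item \emph{Star.} Let $U=z^*(S)$. Since $S\cup z(U)=U$, the induction hypothesis gives $\beta_S+\beta_U\cdot z\equiv\beta_U$. Hence $\beta_S\cdot z^*\le\beta_U$ by $(S2)$. Conversely, the hypothesis and $(S1)$ give $\beta_{z^i(S)}\equiv\beta_S\cdot z^i\le\beta_S\cdot z^*$ for every $i$. Each packet of the finite set $U$ lies in some $z^i(S)$, so $\beta_U\le\beta_S\cdot z^*$.
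\end{itemize}
Multiplying the instances of $(P6)$ for all fields gives $\one\equiv\sum_\sigma\alpha_\sigma$. As tests commute, $(P4)$ gives $\alpha_\sigma\equiv\alpha_\sigma\cdot\beta_\sigma$. Therefore $z\equiv\sum_\sigma\alpha_\sigma\cdot\beta_\sigma\cdot z$, and (\ref{eq:run}) finishes the proof.
\end{IEEEproof}

By $(A2)$--$(A5)$, order and repetitions in a finite $\oplus$-sum are irrelevant, and summands $\bot$ may be dropped. The empty $\oplus$-sum is $\bot$.

\begin{lem}[Expansion]\label{lem:expand}
For every policy $p$, the set $T(p)$ is finite and
\[
p\equiv\bigoplus_{(a,p')\in T(p)}a\Seq p'.
\]
Consequently, $p\doteq q$ implies $p\equiv q$.
\end{lem}
\begin{IEEEproof}
We use induction on dependency. Finiteness is clear from Figure~\ref{fig:steps}, because there are finitely many packets.

\emph{Base cases.} The policies $\bot$ and $c\Seq p$ are their own expansions. For $z\Seq p$, apply Lemma~\ref{lem:netkat}, $(\mathit{NK})$, $(A0)$ and $(A1)$.

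\emph{Induction step.} The cases $X$, $p\oplus q$ and $\pi_0(p)$ follow from $(\mathit{Rec})$, $(A2)$--$(A5)$ and $(\Pi_0)$, respectively.

The operations $(-)\LM q$, $\pi_{n+1}$ and $\dL$ distribute over finite sums, including the empty sum, by $(A9)$, $(A11)$, $(\Pi_\bot)$, $(\Pi_\oplus)$, $(\delta_\bot)$ and $(\delta_\oplus)$. So does $\mid$ in both arguments, by $(A13)$, $(A14)$ and $\bot\mid q\equiv(\zero\Seq\bot)\mid q\equiv\bot$. Replace these arguments by their expansions and distribute. The resulting summands are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\;\equiv\;}l@{\qquad}l}
(a\Seq p')\LM q & a\Seq(p'\Par q) & \text{by }(A10),\\
\pi_{n+1}(a\Seq p') & a\Seq\pi_n(p') & \text{by }(\Pi_;),\\
\dL(a\Seq p') & a\Seq\dL(p')\text{ if }a\notin\mathcal{L},\text{ else }\bot & \text{by }(\delta_;),(\delta_;^\bot),\\
(a\Seq p')\mid(a'\Seq q') & \rcfg_{x,z}\Seq(p'\Par q')\text{ if }\{a,a'\}=\{x?z,x!z\},\text{ else }\bot & \text{by }(A12),(A15),
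\end{array}
\]
where the last line uses $(A14)$ and $(A6)$ to exchange arguments if necessary. These are exactly the first steps listed in Figure~\ref{fig:steps}.

For $p\Par q$, apply $(A8)$ and expand its three summands as above; this needs only the expansions of $p$ and $q$. Then turn the targets $q'\Par p$ of $q\LM p$ into $p\Par q'$ by $(A6)$.

Finally, if $p\doteq q$, then the expansions of $p$ and $q$ have the same summands up to $\equiv$, so $p\equiv q$.
\end{IEEEproof}

\begin{lem}[Nested Projections]\label{lem:proj}
If $n\le m$, then $\pi_n(\pi_m(p))\equiv\pi_n(p)$.
\end{lem}
\begin{IEEEproof}
We use induction on $n$, for all $m$ and $p$. The case $n=0$ is $(\Pi_0)$. For $n>0$, the first steps of the two sides are $(a,\pi_{n-1}(\pi_{m-1}(p')))$ and $(a,\pi_{n-1}(p'))$, for $(a,p')\in T(p)$. The two sides match by the induction hypothesis, and Lemma~\ref{lem:expand} applies.
\end{IEEEproof}

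The next lemma is the whole soundness argument. It applies axioms to targets, including the axiom being checked. This is not circular, since targets are compared by $\equiv$, which satisfies the axioms by definition.

\begin{lem}[Provably Equal Policies Match]\label{lem:key}
If $p\equiv q$, then $p\doteq q$.
\end{lem}
\begin{IEEEproof}
Matching is an equivalence relation. By the minimality in Definition~\ref{def:provable}, it suffices to show that it is a congruence, contains the equations, and is closed under (AIP).

\emph{Congruence.} The operators act on $\equiv$-classes, so we may read Figure~\ref{fig:steps} with every target replaced by its class. For instance,
\[
\partial(p\LM q)=\{(a,P\Par[q]) : (a,P)\in\partial(p)\}.
\]
Read in this way, the clause for each operator uses an operand $p$ only through $\partial(p)$ and $[p]$. Replacing $p$ by a matching policy preserves $\partial(p)$ by definition, and $[p]$ by Lemma~\ref{lem:expand}.

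\emph{Equations.} Except for $(A6)$, $(A7)$, $(A8)$ and $(A14)$, the two sides of each equation have the same set $T$:
\begin{itemize}
\item For $(A0)$, $(A9)$, $(A15)$, $(\delta_\bot)$, $(\delta_;^\bot)$, $(\Pi_0)$ and $(\Pi_\bot)$, both sets are empty.
\item $(A2)$--$(A5)$ are laws of set union. $(A1)$, $(A11)$, $(A13)$, $(\delta_\oplus)$ and $(\Pi_\oplus)$ hold because the relevant clause is defined element by element, and so preserves unions.
\item $(A10)$, $(A12)$, $(\delta_;)$ and $(\Pi_;)$ are the clauses for $\LM$, $\mid$, $\dL$ and $\pi_{n+1}$, evaluated on prefixed operands.
\item $(\mathit{Rec})$ is the clause for $X$, and $(\mathit{NK})$ holds by the soundness of $\ENK$.
\end{itemize}
For $(A8)$ and $(A14)$, the two sets differ only in the order of the arguments of $\Par$ in targets, so the sides match by $(A6)$. For $(A7)$, we have $T(p\Par\bot)=\{(a,p'\Par\bot):(a,p')\in T(p)\}$, and $[p'\Par\bot]=[p']$ by $(A7)$. For $(A6)$, the cases $(A8)$ and $(A14)$ show that $\partial(p\Par q)=\partial(p\LM q)\cup\partial(q\LM p)\cup\partial(p\mid q)$ is symmetric in $p$ and $q$.

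\emph{The rule} (AIP). Suppose that $\pi_n(p)\doteq\pi_n(q)$ for all $n$. Let $W$ be the finite set of targets in $T(p)\cup T(q)$. Since $\equiv$ is closed under (AIP), for each pair $s\not\equiv t$ in $W$ we can choose an $n$ with $\pi_n(s)\not\equiv\pi_n(t)$. Let $m$ be an upper bound of the chosen numbers. By Lemma~\ref{lem:proj}, applying $\pi_n$ to an equation $\pi_m(s)\equiv\pi_m(t)$ gives $\pi_n(s)\equiv\pi_n(t)$ whenever $n\le m$. Hence
\begin{equation}\label{eq:separate}
\pi_m(s)\equiv\pi_m(t)\ \text{ implies }\ s\equiv t\qquad\text{for all }s,t\in W.
\end{equation}
The hypothesis $\pi_{m+1}(p)\doteq\pi_{m+1}(q)$ says that for each $(a,s)\in T(p)$ there is $(a,t)\in T(q)$ with $\pi_m(s)\equiv\pi_m(t)$, and conversely. By (\ref{eq:separate}), $p\doteq q$.
\end{IEEEproof}

\begin{theorem}[Soundness \& Completeness]\label{thm:main}
Assume finite packet domains, guarded definitions and the conventions of Section~\ref{sec:decisions}. For all DyNetKAT policies $p$ and $q$,
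\[
\EDNK\vdash p\equiv q\qquad\text{if and only if}\qquad p\sim q.
\]
\end{theorem}
\begin{IEEEproof}
\emph{Soundness.} By Lemma~\ref{lem:key} and Proposition~\ref{prop:lists}, the relation $\equiv$ is a bisimulation.

\emph{Completeness.} We show by induction on $n$ that $\pi_n(p)\equiv\pi_n(q)$ for all pairs $p\sim q$. The case $n=0$ is $(\Pi_0)$. For the step, let $p\sim q$. By Proposition~\ref{prop:lists}, for each $(a,p')\in T(p)$ there is $(a,q')\in T(q)$ with $p'\sim q'$, and conversely. For these targets the induction hypothesis gives $\pi_n(p')\equiv\pi_n(q')$. Thus $\pi_{n+1}(p)$ and $\pi_{n+1}(q)$ match, and they are provably equal by Lemma~\ref{lem:expand}. This completes the induction, and (AIP) yields $p\equiv q$.
\end{IEEEproof}

\begin{remark}[The Role of Recursion]\label{rem:rec}
If bisimilar policies $p$ and $q$ contain no variables, their equality can be derived without (AIP) or $(\mathit{Rec})$. Their expansions in Lemma~\ref{lem:expand} use neither, and every target of $p$ has fewer prefixes than $p$. One can therefore equate the two expansions by induction on that number.

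In the presence of variables, $(\mathit{Rec})$ is necessary. In Example~\ref{eg:controllers} we have $c\Seq X\sim c\Seq Y$. A derivation of $c\Seq X\equiv c\Seq Y$ that avoided $(\mathit{Rec})$ would remain valid after redefining $Y\triangleq\bot$, which contradicts soundness.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We obtained the soundness and ground-completeness of $\EDNK$ from the fact that provable equality coincides with matching of first steps. That bisimilarity is a congruence and satisfies AIP is now a consequence of the theorem, since $\equiv$ has both properties by definition. Guardedness served only to justify recursion and induction on dependency. Finiteness of the packet domains served only to obtain the NetKAT normal form and to keep each set $T(p)$ finite. In particular, the proof places no bound on the number of defining equations or of reachable policies.

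\begin{thebibliography}{99}

\bibitem{dynetkat}
G.~Caltais, H.~Hojjat, M.~R. Mousavi and H.~C. Tun\c{c}.
DyNetKAT: An algebra of dynamic networks.
In \emph{FoSSaCS 2022}, LNCS 13242, pages 184--204. Extended version, to which our comments refer: arXiv:2102.10035.

\bibitem{netkat}
C.~J. Anderson, N.~Foster, A.~Guha, J.-B. Jeannin, D.~Kozen, C.~Schlesinger and D.~Walker.
NetKAT: Semantic foundations for networks.
In \emph{POPL 2014}, pages 113--126.

\bibitem{baeten}
J.~C.~M. Baeten and W.~P. Weijland.
\emph{Process Algebra}. Cambridge University Press, 1990.

\bibitem{formats}
M.~R. Mousavi, M.~A. Reniers and J.~F. Groote.
Notions of bisimulation and congruence formats for SOS with data.
\emph{Information and Computation}, 200(1):107--147, 2005.

\bibitem{abv}
L.~Aceto, B.~Bloom and F.~W. Vaandrager.
Turning SOS rules into equations.
\emph{Information and Computation}, 111(1):1--52, 1994.

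\bibitem{currying}
D.~Gebler, E.-I. Goriac and M.~R. Mousavi.
Algebraic meta-theory of processes with data.
arXiv:1307.7444, 2013.

\bibitem{unique}
R.~J. van Glabbeek.
Unique solutions of guarded recursive equations.
arXiv:2510.24206, 2025.

\bibitem{kleenecoalg}
A.~Silva, M.~Bonsangue and J.~Rutten.
Non-deterministic Kleene coalgebras.
\emph{Logical Methods in Computer Science}, 6(3), 2010.

\bibitem{schmid}
T.~Schmid, W.~Rozowski, A.~Silva and J.~Rot.
Processes parametrised by an algebraic theory.
arXiv:2202.06901, 2022.

\bibitem{hm}
M.~Hennessy and R.~Milner.
Algebraic laws for nondeterminism and concurrency.
\emph{Journal of the ACM}, 32(1):137--161, 1985.

\bibitem{aip}
R.~J. van Glabbeek.
Bounded nondeterminism and the approximation induction principle in process algebra.
In \emph{STACS 1987}, LNCS 247, pages 336--347.

\bibitem{katb}
N.~B.~B. Grathwohl, D.~Kozen and K.~Mamouras.
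KAT + B!
In \emph{CSL-LICS 2014}.

\end{thebibliography}

\end{document}
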